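# Fourth-Root Fluctuations: The Limits of Precise Risk Bounds for Minimum-Norm Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic rates (Zhou et al., 2021) locate the population loss of estimators in Gaussian linear regression up to an error of order $n^{-1/4}$. For least squares and Euclidean interpolation, this error comes from the analysis. We show that for general norms no analysis can remove it, because the loss of the exact minimum-norm interpolator can fluctuate at order $n^{-1/4}$. We determine all limit laws at this scale. After an explicit normalization, they are precisely the images of a standard Gaussian under $\frac12$-Hölder functions with constant one. All of them occur once the signal-to-noise ratio grows faster than $n^{1/4}$, even for basis pursuit, and only point masses occur when it grows more slowly. We also give nearly matching finite-sample bounds in terms of the signal-to-noise ratio.

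## 1 Introduction

A predictor that fits noisy data exactly can still have small population loss, and in linear regression this loss can often be computed precisely (Hastie et al., 2019; Bartlett et al., 2020). For Gaussian data, Koehler et al. (2021) and Zhou et al. (2021) obtain such results by uniform convergence. The latter work reduces the analysis of any convex class, including any norm ball, to minimizing a scalar function built from its local Gaussian width.

This reduction controls the scalar function up to $n^{-1/2}$, which in general locates its minimizer only up to $n^{-1/4}$. Accordingly, Theorems 5 and 7 of Zhou et al. (2021) have error terms of order $(\log(1/\delta)/n)^{1/4}$. The same exponent appears in other applications of Gordon's inequality (e.g., Celentano et al., 2023). Zhou et al. show that some near-minimizers of the training error attain it (their Theorem 12), although the least squares solution itself concentrates at rate $n^{-1/2}$ (their Theorem 13). For Euclidean interpolation they also regard the term as suboptimal. Their Remark 2 conjectures that uniform convergence cannot avoid it when given only the typical norm of the interpolator.

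It remains to ask whether a different argument could give a smaller error for the exact interpolator, for every norm. Han (2022) establishes risk asymptotics under general convex constraints and leaves the optimal error term open. Recent work on general norms studies the size of the risk (Kur and Bizeul, 2026; Kur and Pathak, 2026; Barzilai and Shamir, 2026). For the Euclidean norm, there are central limit theorems (Li et al., 2021) and large deviation estimates (Zhu and Lu, 2026). We know of no earlier example in which the loss of a minimum-norm interpolator has a finite limit and fluctuates at order $n^{-1/4}$.

In this paper, we construct such examples and classify their limit laws (Theorem 1). The classification shows that the order $(\log(1/\delta)/n)^{1/4}$ is optimal over all norms, and it identifies the best constant. We then determine how much signal the effect requires (Theorems 2 and 3). The distinction drawn by Zhou et al. between the typical and the realized norm turns out to be decisive. Given the realized norm, the loss can be predicted up to $\sqrt{\log n/n}$, even when no fixed number predicts it to better than $n^{-1/4}$.

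## 2 Problem Setting

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|w\|_\Sigma=|\Sigma^{1/2}w|$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The variable $N$ is standard Gaussian with distribution function $\Phi$, and $\Rightarrow$ denotes convergence in distribution. The positive absolute constants $c,C$ may change between lines.

**Data model.** We observe
$$Y=Xw^*+\xi,\qquad X_i\overset{iid}{\sim}\mathcal N(0,\Sigma),\qquad \xi\sim\mathcal N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times d}$ is independent of $\xi$, $d>n$, $\sigma>0$, and $\Sigma$ is positive definite. An *instance* consists of these parameters and a norm $\|\cdot\|$ on $\mathbb R^d$. The population loss, the minimum-norm interpolator and the signal-to-noise ratio are
$$L(w)=\sigma^2+\|w-w^*\|_\Sigma^2,\qquad \hat w=\arg\min_{Xw=Y}\|w\|,\qquad S=\|w^*\|_\Sigma/\sigma .$$
For every norm, $\hat w$ is almost surely unique (Lemma 1), so tie-breaking plays no role in our examples.

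## 3 Fluctuation Theory

### 3.1 Main Result

Let $\mathcal H$ be the class of functions $h:\mathbb R\to\mathbb R$ with $|h(x)-h(x')|\le\sqrt{|x-x'|}$ for all $x,x'$.

**Theorem 1.** *Fix $\sigma>0$ and $\ell>\sigma^2$, and let $\kappa=2^{5/4}\,\ell\sqrt{\ell/\sigma^2-1}$.*

*(a) For every $h\in\mathcal H$ and every sequence with $S_n/n^{1/4}\to\infty$, there are instances with $\Sigma=I$, $d=n^2+2$ and signal-to-noise ratio $S_n$ such that*
$$n^{1/4}\big(L(\hat w)-\ell\big)\Rightarrow\kappa\,h(N).$$

*(b) Conversely, suppose that $n^{1/4}(L(\hat w)-\ell_n)\Rightarrow W$ for some sequence of instances and some numbers $\ell_n\to\ell$. Then $W$ has the law of $\kappa\,h(N)$ for some $h\in\mathcal H$.*

*(c) If the instances in (b) have $S_n=o(n^{1/4})$, then $W$ is constant.*

Appendix B contains the complete argument, which we outline here.

*Proof sketch.* The examples have two distinguished features and many junk features, in the spirit of Zhou et al. (2020). In rescaled coordinates $(\beta,\zeta)$, where $\beta$ measures the loss and $\zeta$ the size of the junk coefficients, interpolation requires $\zeta\ge N+\beta^2$. We want the norm to select the point of this random parabola with $\beta=h(N)$. The Hölder condition says exactly that the tangent at each selected point passes above the points selected on lower parabolas. The tangents therefore define nested convex sets, which we turn into norm balls.

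For the converse, we show that the loss is nearly a deterministic function of $\|\hat w\|$. We parametrize each norm ball by the statistical dimension of an associated cone. In this parameter the function is $\frac12$-Hölder, and the realized norm is asymptotically Gaussian. ∎

### 3.2 General Consequence: Sharp Quantile Bounds

**Corollary 1.** *A law with quantile function $Q$ occurs as a limit in Theorem 1(b) if and only if*
$$Q(p')-Q(p)\le\kappa\sqrt{\Phi^{-1}(p')-\Phi^{-1}(p)}\qquad\text{for all }0<p<p'<1.$$

*Proof.* Suppose the law is that of $\kappa h(N)$. The set $\{\kappa h\le Q(p)\}$ has Gaussian measure at least $p$. By Gaussian isoperimetry, its $r$-neighborhood has measure at least $\Phi(\Phi^{-1}(p)+r)$, and $\kappa h\le Q(p)+\kappa\sqrt r$ on that neighborhood. This gives the inequality. Conversely, the inequality says that $(Q\circ\Phi)/\kappa\in\mathcal H$. ∎

Thus, in the limit, the $(1-\delta)$-quantile of the loss exceeds its median by at most
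$$\kappa\sqrt{\Phi^{-1}(1-\delta)}\;n^{-1/4}.$$
The single choice $h(x)=\sqrt{x_+}$ attains this for all $\delta<1/2$. As $\delta\to0$, the expression is asymptotic to $\kappa\,(2\log(1/\delta)/n)^{1/4}$, which has the same dependence on $n$ and $\delta$ as the error terms of Zhou et al. (2021).

Many other shapes are possible. For example, $h=\Phi$ gives a uniform limit. A nondegenerate Gaussian limit never occurs at this scale, since its quantiles violate Corollary 1.

### 3.3 Special Case: Basis Pursuit

**Corollary 2.** *Theorem 1(a) holds with the $\ell_1$ norm if we allow a larger dimension and a possibly singular covariance in place of $I$.*

*Proof.* By Lemma 1, the norms in Theorem 1(a) can be replaced by close enough polyhedral norms. If the columns of $A$ are the vertices of the unit ball, then $\|w\|=\min\{\|u\|_1:Au=w\}$. Use the features $A^\top X_i$ and any ground truth $u^*$ with $Au^*=w^*$. Every minimum-$\ell_1$ interpolator $\hat u$ satisfies $A\hat u=\hat w$. The loss and the signal-to-noise ratio are unchanged. ∎

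## 4 Finite-Sample Rates

### 4.1 Upper Bound for Every Norm

Define the angle $\hat\theta\in[0,\pi/2)$ by $L(\hat w)=\sigma^2\sec^2\hat\theta$. While $L/\sigma^2$ stays bounded, a bound on deviations of $\hat\theta$ gives a bound of the same order for $L/\sigma^2$.

**Theorem 2.** *For every instance, there are a deterministic function $\vartheta:(0,\infty)\to[0,\pi/2)$ and an angle $\theta^*\in[0,\pi/2)$ with the following property. Let $\delta\le1/2$, $n\ge C\log(2/\delta)$ and $\epsilon=\sqrt{\log(2/\delta)/n}$. With probability at least $1-\delta$,*
$$\big|\hat\theta-\vartheta(\|\hat w\|)\big|\le C\sqrt{\frac{\log(n/\delta)}{n}}\tag{1}$$
*and*
$$\big|\vartheta(\|\hat w\|)-\theta^*\big|\le C\Big(\sqrt\epsilon\ \wedge\ (1+S)\,\epsilon\sec^2\theta^*\Big).\tag{2}$$

Inequality (1) is the error of a prediction that uses the realized norm. Inequality (2) is the additional cost of replacing that norm by its typical value. Together they rule out fluctuations of larger order than $n^{-1/4}$ whenever the loss has a finite limit.

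### 4.2 Lower Bound with Isotropic Data and Proportional Scaling

One explicit family attains both terms of (2).

**Theorem 3.** *Let $\Sigma=I$, $\sigma=1$, $d=2n+2$ and $M\ge C$, and take*
$$w^*=(M-1,\,2,\,0,\dots,0),\qquad \|w\|=\max\Big\{\frac{\sqrt3}{M}|w_1+w_2|,\ |(w_2,\dots,w_d)|\Big\},$$
*so that $M-1\le S\le M$. Then $L(\hat w)\to4$ in probability, uniformly in $M$. For $e^{-cn}\le\delta\le c$, every deterministic interval that contains $L(\hat w)$ with probability at least $1-\delta$ has length at least*
$$c\,\big(\sqrt\epsilon\wedge S\epsilon\big),\qquad \epsilon=\sqrt{\log(2/\delta)/n}.$$
*If $M/n^{1/4}\to\infty$, then $n^{1/4}(L(\hat w)-4)\Rightarrow\sqrt{32N_+/3}$.*

For bounded $\sec\theta^*$ and $S\ge C$, Theorems 2 and 3 match up to constants whenever $S^2\log(2/\delta)\ge\log n$. Otherwise they differ by at most a factor of order $\sqrt{\log n}$. Both proofs are in Appendix C.

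## 5 Discussion

The fourth-root error of optimistic rates is loose for the classical estimators, but it is the exact worst case over norms. Any improvement must restrict the norm, limit the signal strength, or use a statistic of the sample such as $\|\hat w\|$.

Our examples tune the norm to the instance and have a diverging signal-to-noise ratio. Theorem 1(c) shows that the second feature is necessary. We have not classified the limit laws in the critical regime $S\asymp n^{1/4}$, and we do not know whether the factor $\sqrt{\log n}$ in (1) can be removed.

## A Preliminaries

We use Gaussian concentration for Lipschitz functions and the Gaussian Poincaré inequality. We also use the following standard fact. If $\mathsf W$ is an $n\times n$ standard Wishart matrix with $m\ge n$ degrees of freedom and $u$ is a fixed unit vector, then
$$1/(u^\top\mathsf W^{-1}u)\sim\chi^2_{m-n+1}.\tag{3}$$

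**Lemma 1.** *The interpolator $\hat w$ is almost surely unique. If a sequence of norms converges to $\|\cdot\|$, their interpolators converge to $\hat w$ almost surely.*

*Proof.* The function $\tau(X,Y)=\min_{Xw=Y}\|w\|$ is locally Lipschitz where $X$ has rank $n$, because $w+X'^{+}(Y'-X'w)$ interpolates $(X',Y')$. The data have a density, so $\tau$ is almost surely differentiable at $(X,Y)$.

For any minimizer $w$ and any matrix $H$, we have $\tau(X+H,Y+Hw)\le\tau(X,Y)$. Hence $\nabla_X\tau=-(\nabla_Y\tau)w^\top$. Homogeneity gives $\langle\nabla_Y\tau,Y\rangle=\tau>0$, so this equation determines $w$. For the second claim, the interpolators are bounded and each of their limit points minimizes $\|\cdot\|$. ∎

**Lemma 2.** *Let $\Sigma=I$, $\sigma=1$ and $d=m+2$ with $m\ge n$, and let $w^*$ be supported on the first two coordinates. For $w=(a,b,z)$, put $q=(1,a-w_1^*,b-w_2^*)$. There is a random symmetric $3\times3$ matrix $Q$ such that, for all $(a,b)$, the shortest $z$ for which $w$ interpolates satisfies*
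$$|z|^2=q^\top Qq,\qquad L(w)=|q|^2+q^\top Qq.$$
*For each fixed nonzero $q\in\mathbb R^3$, the ratio $q^\top Qq/|q|^2$ is distributed as $\chi_n^2/\chi^2_{m-n+1}$, with independent numerator and denominator.*

*Proof.* Write $X=(x_1,x_2,X')$ and $U=(\xi,-x_1,-x_2)$. Interpolation means $X'z=Uq$. Take $Q=U^\top(X'X'^\top)^{-1}U$ and apply (3) conditionally on $U$. ∎

**Conic formulation.** Index the coordinates of $\mathbb R^{d+1}$ by $0,\dots,d$, and let $e$ be the zeroth basis vector. Identify $w$ with the point
$$v=\big(1,\ \Sigma^{1/2}(w-w^*)/\sigma\big)$$
of the hyperplane $\mathbb A=\{v_0=1\}$. The matrix $Z=(-\xi/\sigma,X\Sigma^{-1/2})$ is standard Gaussian, and interpolation means $Zv=0$. Let $\hat v$ and $o$ correspond to $\hat w$ and $0$. Then $|o|=\sqrt{1+S^2}$, and $\hat\theta$ is the angle between $\hat v$ and $e$.

The seminorm $f(v)=\|\sigma\Sigma^{-1/2}v_{1:d}+v_0w^*\|$ has kernel $\mathbb Ro$ and equals $\|w\|$ on $\mathbb A$. Define the closed convex cones
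$$\mathcal C_t=\{v:f(v)\le tv_0\}\quad(0<t<\infty),\qquad\mathcal C_\infty=\{v_0\ge0\}.$$
With $\hat t=\|\hat w\|$ and $t$ finite, we have $\hat t\le t$ exactly when $\mathcal C_t\cap\ker Z\ne\{0\}$.

Let $g\sim\mathcal N(0,I_{d+1})$, and let $\Pi_t$ be its projection onto $\mathcal C_t$. Recall that $\Pi_t$ is 1-Lipschitz in $g$ and that $\nabla|\Pi_t|^2=2\Pi_t$. The residual $g-\Pi_t$ lies in the polar cone and is orthogonal to $\Pi_t$. Using the 1-Lipschitz map $P(v)=(v_0,|v_{1:d}|)$, set
$$D(t)=\mathbb E|\Pi_t|^2,\qquad p(t)=(p_0(t),p_1(t))=\mathbb E\,P(\Pi_t).$$
Define $\vartheta(t)$ to be the polar angle of $p(t)$. The Poincaré inequality gives
$$D(t)-2\le|p(t)|^2\le D(t).\tag{4}$$
We will also use that the angle between nonzero vectors $p,p'\in\mathbb R_+^2$ has sine at most $|p-p'|/|p|$.

The function $D$ is continuous, with limits $\frac12$ at zero and $d+\frac12$ at infinity. It is strictly increasing by Lemma 3(a) below. Define $t^*$ by $D(t^*)=n$, and put $\theta^*=\vartheta(t^*)$.

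**Theorem 4** (Amelunxen et al., 2014; McCoy and Tropp, 2014; Goldstein et al., 2017). *Let $\mathcal C\subset\mathbb R^{d+1}$ be a closed convex cone that is not a subspace. Let $\Pi$ be the projection of $g$ onto $\mathcal C$, let $D=\mathbb E|\Pi|^2$, and let $V$ be distributed according to the conic intrinsic volumes of $\mathcal C$.*

1. *$\mathbb EV=D$, $\operatorname{Var}V=\operatorname{Var}|\Pi|^2-2D$, and $\Pr(|V-D|\ge x)\le Ce^{-cx^2/(D+x)}$ for $x>0$.*
2. *$\Pr(V>n)\le\Pr(\mathcal C\cap\ker Z\neq\{0\})\le\Pr(V\ge n)$.*
3. *Along any sequence of cones with $D\to\infty$ and $\liminf\operatorname{Var}V/D>0$, we have $(V-D)/\sqrt{\operatorname{Var}V}\Rightarrow N$.*

**Lemma 3.** *Let $0<t<t'\le\infty$.*

*(a) $|\Pi_{t'}-\Pi_t|^2\le|\Pi_{t'}|^2-|\Pi_t|^2$, and so $|p(t')-p(t)|^2\le D(t')-D(t)$.*

*(b) $|p(t')-p(t)|\le3|o|\big(\sqrt{D(t')}+1\big)\log(t'/t)$.*

*(c) If $D$ is differentiable at $t$ and $p_0(t)\ge2$, then $tD'(t)\ge p_0(t)^2/2$.*

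*Proof.* Write $y=\Pi_t$, $y'=\Pi_{t'}$, $z=g-y$ and $z'=g-y'$.

(a) Since $y\in\mathcal C_{t'}$, we have $|z|^2\ge|z'|^2+|y-y'|^2$. Now use $|y|^2+|z|^2=|y'|^2+|z'|^2$, followed by Jensen's inequality.

(b) We may assume $\lambda=t'/t<\infty$. Adding a multiple of $o$ does not change $f$, so
$$y'+(\lambda-1)y_0'\,o\in\mathcal C_t,\qquad y-(1-1/\lambda)y_0\,o\in\mathcal C_{t'}.$$
Put $\zeta=-\langle o,z\rangle\ge0$ and $\zeta'=-\langle o,z'\rangle\ge0$. By polarity,
$$|y'-y|^2=\langle y',z\rangle+\langle y,z'\rangle\le(\lambda-1)(y_0'\zeta-y_0\zeta')+(\lambda-1)^2y_0\zeta'.$$
Each of $\zeta$, $\zeta'$ and $|o|y_0$ is at most $B=|o||y'|+|\langle o,g\rangle|$, and $|\zeta-\zeta'|\le|o||y'-y|$. Therefore
$$|y'-y|^2\le2(\lambda-1)B|y'-y|+(\lambda-1)^2B^2,$$
which gives $|y'-y|\le3(\lambda-1)B$. Take expectations, and sum this bound over increasingly fine geometric partitions of $[t,t']$.

(c) Let $v$ be the shortest vector in $\mathcal C_t\cap\mathbb A$. Then $|v|\ge1$ and $\langle y,v\rangle\ge y_0|v|^2$. For $\eta>0$, the vector $y+\eta(y-y_0v)$ lies in $\mathcal C_{(1+2\eta)t}$ because $f$ is a seminorm. Comparing distances to $g$ gives
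$$|\Pi_{(1+2\eta)t}|^2-|y|^2\ge2\eta\big(y_0^2|v|^2-y_0\langle g,v\rangle\big)-\eta^2|y-y_0v|^2.$$
Take expectations and let $\eta\to0$. By Cauchy–Schwarz, $tD'(t)\ge k^2-k$, where $k=|v|(\mathbb Ey_0^2)^{1/2}\ge p_0(t)\ge2$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1(a)

By scaling, assume $\sigma=1$. Write $\ell=\sec^2\theta_0$ with $\theta_0\in(0,\pi/2)$, and let $\rho=(2/n)^{1/4}$. We first treat functions satisfying
$$|h(x)-h(x')|\le\Lambda|x-x'|\ \wedge\ \lambda\sqrt{|x-x'|}\qquad\text{for some }\Lambda>0,\ 0<\lambda<1.\tag{5}$$

**A convex function that selects $h$.** Reparametrizing nested convex sets to obtain a convex function is an idea of de Finetti (1949) and Fenchel (1953). We use an exponential reparametrization. Let $K=2\Lambda^2/(1-\lambda^2)$. For $u=x'-x\ne0$, (5) gives
$$(h(x')-h(x))^2\Big(\frac2{Ku^2}+\frac1{|u|}\Big)\le1.$$
Since $e^s-1-s\ge s^2/(2+|s|)$ for all real $s$, it follows that
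$$1+K\big(x'-x+(h(x')-h(x))^2\big)\le e^{K(x'-x)}.\tag{6}$$
Fix $R>0$ and define
$$F_x(\beta,\zeta)=e^{Kx}\Big[1+K\big(\zeta-x-2h(x)\beta+h(x)^2\big)\Big],\qquad F=\max_{|x|\le R}F_x .$$
The function $F$ is convex and Lipschitz. For $|x|\le R$ and $s\ge0$,
$$F(\beta,\,x+\beta^2+s)\ge e^{Kx}\big[1+K(\beta-h(x))^2+Ks\big],\qquad F\big(h(x),\,x+h(x)^2\big)=e^{Kx}.\tag{7}$$
The inequality is $F\ge F_x$, and the equality then follows from (6).

**The norm.** Take $\Sigma=I$, $d=n^2+2$ and $w^*=(S_n,0,\dots,0)$. For $w=(a,b,z)$, set $y=\sqrt n|z|$ and
$$\alpha=\frac{a-S_n}{\rho},\qquad\beta=\frac{\cos^2\theta_0\,(b-\tan\theta_0)}{\rho},\qquad\zeta=\frac{2\cos\theta_0\,(y-\cos\theta_0-b\sin\theta_0)}{\rho^2}.$$
Then $\rho^2F_x(\beta,\zeta)=A_x+B_xb+G_xy$, with coefficients bounded uniformly in $n$ and $|x|\le R$. Here
$$G_x=2Ke^{Kx}\cos\theta_0>0,\qquad B_x=-G_x\sin\theta_0+O(\rho).$$
Choose a constant $M$ such that $M+A_x+B_x\tan\theta_0\ge1$ for all $n$ and $|x|\le R$, and define
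$$\|w\|=\frac{|a|}{S_n}+\max_{|x|\le R}\Big\{\Big|(M+A_x)\frac a{S_n}+B_xb\Big|+G_x\sqrt n\,|z|\Big\}.$$
For large $n$ we have $B_x\neq0$, so this is a norm. It is strictly increasing in $|z|$. Uniformly for bounded $(\alpha,\beta)$,
$$\|w\|=M+1+\rho^2F(\beta,\zeta)+O(\rho/S_n).\tag{8}$$
The error is $o(\rho^2)$ because $S_n/n^{1/4}\to\infty$.

**The interpolator.** Apply Lemma 2 with $m=n^2$ and $q=(1,\rho\alpha,b)$. Put $q_0=(1,0,\tan\theta_0)$, and define $N_n$ by
$$n\,q_0^\top Qq_0/|q_0|^2=1+\rho^2N_n.$$
The chi-square representation gives $N_n\Rightarrow N$. By polarization, it also gives $nQ=I+O_P(\rho^2)$. A Taylor expansion shows that the shortest interpolating $z$ has
$$\begin{aligned}y&=|q|\big(1+\tfrac12\rho^2N_n\big)+O_P(\rho^3)\\&=\cos\theta_0+b\sin\theta_0+\tfrac12\rho^2\sec\theta_0\,\big(N_n+\beta^2+\alpha^2\cos^2\theta_0\big)+O_P(\rho^3),\end{aligned}$$
uniformly for bounded $(\alpha,\beta)$.

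Let $J_n(\alpha,\beta)$ be the minimum of $(\|w\|-M-1)/\rho^2$ over interpolating $z$. This function is convex, being a partial minimum of a convex function under a linear constraint. By (8),
$$J_n(\alpha,\beta)=F\big(\beta,\ N_n+\beta^2+\alpha^2\cos^2\theta_0\big)+o_P(1)$$
uniformly on compact sets.

Fix $\eta>0$, and consider the circle of radius $\eta$ about $(0,h(N_n))$. On the event $|N_n|\le R$, (7) shows that $J_n$ on this circle exceeds its value at the center by at least $Ke^{-KR}\eta^2\cos^2\theta_0-o_P(1)$. Whenever this is positive, convexity places the minimizer $(\hat\alpha,\hat\beta)$ inside the circle. In that case,
$$L(\hat w)=1+\hat b^2+\rho^2\hat\alpha^2+\hat y^2/n=\ell+2\ell\tan\theta_0\,\rho\hat\beta+O_P(\rho^2).$$
Since $2\ell\tan\theta_0\,\rho=\kappa n^{-1/4}$, we conclude that for every $\eta>0$,
$$\limsup_n\Pr\Big(\big|n^{1/4}(L(\hat w)-\ell)-\kappa h(N_n)\big|>\eta\Big)\le\Pr(|N|>R).\tag{9}$$

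**General $h$.** For $h\in\mathcal H$ and $j\ge2$, the function $h_j(x)=(j-1)\int_0^{1/j}h(x+u)\,du$ satisfies (5), and $h_j\to h$ pointwise. Apply the construction to $h_j$ with $R=j$. By (9), the Lévy–Prokhorov distance between the laws of $n^{1/4}(L(\hat w)-\ell)$ and $\kappa h(N)$ tends to zero as first $n\to\infty$ and then $j\to\infty$. Letting $j=j(n)$ grow slowly enough completes the proof. ∎

### B.2 Proof of Theorem 1(b) and (c)

We use Theorem 2, whose proof is independent of this appendix. Keep $\rho=(2/n)^{1/4}$, and write $\ell_n=\sigma^2\sec^2\theta_n$. The delta method gives $(\hat\theta-\theta_n)/\rho\Rightarrow W/\kappa$.

By Theorem 2, $(\hat\theta-\theta^*)/\rho$ is tight. Hence $(\theta^*-\theta_n)/\rho$ is bounded, and so is $\sec\theta^*$. If $S_n=o(n^{1/4})$, then (1) and (2) give $\hat\theta-\theta^*=o_P(\rho)$. This proves (c).

For (b), note that $p_0(\infty)\le1$, while $p_0(t^*)$ is of order $\sqrt n$ by (4). Lemma 3(a) shows that $D(\infty)-n$ is at least of order $n$. So for $x$ in any compact set and $n$ large, we can define $t(x)$ and $h_n(x)$ by
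$$D(t(x))=n+x\sqrt{2n},\qquad h_n(x)=\frac{\vartheta(t(x))-\theta_n}{\rho}.$$
By Lemma 3(a) and (4), uniformly on compact sets,
$$\sin\big|\vartheta(t(x))-\vartheta(t(x'))\big|\le\frac{(2n)^{1/4}\sqrt{|x-x'|}}{|p(t(x))|}=(1+o(1))\,\rho\sqrt{|x-x'|}.$$
Since $h_n(0)$ is bounded, the Arzelà–Ascoli theorem gives a subsequence along which $h_n$ converges locally uniformly to some $h\in\mathcal H$.

Let $V_t$ be the variable of Theorem 4 for $\mathcal C_t$. The Poincaré inequality and Lemma 3(a) give
$$\operatorname{Var}|\Pi_{t^*}|^2\le4n,\qquad\operatorname{Var}\big(|\Pi_{t(x)}|^2-|\Pi_{t^*}|^2\big)\le4|x|\sqrt{2n}.$$
By Theorem 4(1), along a further subsequence there is one $\nu\in[0,1]$ such that $\operatorname{Var}V_{t(x)}/(2n)\to\nu^2$ for every $x$. Therefore
$$\frac{V_{t(x)}-n}{\sqrt{2n}}\Rightarrow x+\nu N.$$
This follows from Theorem 4(3) if $\nu>0$, and from Chebyshev's inequality if $\nu=0$.

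Put $\hat x=(D(\hat t)-n)/\sqrt{2n}$. For $x\ne0$, Theorem 4(2) yields
$$\Pr(\hat x\le x)=\Pr(\hat t\le t(x))\to\Pr(x+\nu N\ge0),$$
so $\hat x\Rightarrow\nu N$. Finally, (1) gives
$$(\hat\theta-\theta_n)/\rho=h_n(\hat x)+o_P(1)\Rightarrow h(\nu N).$$
The function $x\mapsto h(\nu x)$ belongs to $\mathcal H$. ∎

## C Proofs for Section 4

### C.1 A Comparison Lemma

For $s>0$, let $v_s$ minimize $f$ over
$$\{v\in\mathbb A:\langle g,v\rangle\ge\sqrt s\,|v|\},$$
whenever this set is nonempty. This is the usual auxiliary problem for minimum-norm interpolation (Koehler et al., 2021), with the sample size replaced by $s$.

If a point with $f>0$ is strictly feasible, moving it slightly toward $o$ keeps it feasible and decreases $f$. Since $|v|$ is strictly convex on $\mathbb A$, it follows that $v_s$ is unique. It also follows that if $f(v_s)=t>0$, then $v_s$ maximizes $\langle g,v\rangle/|v|$ over $\mathcal C_t\setminus\{0\}$, with value $\sqrt s$. Hence
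$$f(v_s)=t>0\quad\Longrightarrow\quad\Pi_t=\sqrt s\,v_s/|v_s|.\tag{10}$$

The next lemma is a Gaussian relative of the classical formulas for the point where a random flat touches a convex body (see Schneider and Weil, 2008, Chapter 8). We need it only as a tool and give a direct proof.

**Lemma 4.** *For every Borel set $A\subset\mathbb A$,*
$$\Pr(\hat v\in A)\le\int_0^\infty\Pr(v_s\text{ exists and lies in }A)\,ds.$$

*Proof.* Suppose first that the norm is polyhedral. Then $\mathbb R^{d+1}$ splits into finitely many relatively open cones, called cells, on each of which $\partial f$ is constant.

Almost surely, $\hat v$ lies in a cell of dimension $n+1$. Indeed, $\ker Z$ almost surely meets the span of each smaller cell only at zero. In a larger cell, $f$ would be affine on a feasible segment centered at $\hat v$, contradicting uniqueness.

Fix a cell $\Gamma$ of dimension $n+1$, with span $E$ and subdifferential $\partial_\Gamma$. All elements of $\partial_\Gamma$ have the same nonzero projection $\bar\gamma$ onto $E$. Let $\bar e$ be the projection of $e$. These two vectors are linearly independent, since $o\in E$, $\langle\bar\gamma,o\rangle=0$ and $\langle\bar e,o\rangle=1$. For $y\in\Gamma$ with $y_0>0$, define
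$$\mathcal R(y)=\big\{k\,(y_0\gamma-f(y)e):k>0,\ \gamma\in\partial_\Gamma\big\}.$$
Every element of $\mathcal R(y)$ projects onto $E$ as a positive multiple of $(\bar\gamma\bar e^\top-\bar e\bar\gamma^\top)y$. Let $u(y)$ be the unit vector in this direction, and note that $u(y)\perp y$. With $g'$ standard Gaussian in $E^\perp$, put
$$\omega(y,r)=\Pr\big(ru(y)+g'\in\mathcal R(y)\big),\qquad\Omega=\{y\in\Gamma:y_0>0,\ y/y_0\in A\}.$$

*The interpolator.* The kernel of the restriction $Z_E$ is a uniformly random line in $E$. We can represent it by a vector $y$ with density $2\varphi(y)\mathbf 1\{y_0>0\}$, where $\varphi$ is the standard Gaussian density on $E$. By the KKT conditions, $\hat v\in\Gamma$ exactly when $y\in\Gamma$ and $Z^\top\lambda\in\mathcal R(y)$ for some $\lambda$. Up to positive scaling, $\lambda$ must be the unique solution of $Z_E^\top\lambda=u(y)$.

Conditionally on its kernel, the restriction of $Z_E^\top Z_E$ to $E\cap y^\perp$ is rotation invariant and has the eigenvalues of $Z_EZ_E^\top$. These eigenvalues are independent of the kernel, so the restriction is Wishart with $n+1$ degrees of freedom. By (3), $r=1/|\lambda|$ has density $re^{-r^2/2}$. Moreover $Z^\top\lambda/|\lambda|=ru(y)+g'$, with $g'$ independent of $(y,r)$. Thus
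$$\Pr(\hat v\in A\cap\Gamma)=\int_\Omega\int_0^\infty2r\,e^{-r^2/2}\varphi(y)\,\omega(y,r)\,dr\,dy.\tag{11}$$

*The auxiliary problem.* Suppose $y\in\Omega$, $s=|y|^2$ and $g-y\in\mathcal R(y)$. Then $y/y_0$ is feasible, since $g-y\perp y$. Every feasible $v$ satisfies $\langle g-y,v\rangle\ge0$ by Cauchy–Schwarz. For the corresponding $\gamma\in\partial_\Gamma$, this gives $f(v)\ge\langle\gamma,v\rangle\ge f(y)/y_0$. Hence $v_s=y/y_0$.

Writing $g_E$ for the component of $g$ in $E$, change variables by
$$(y,r)\longmapsto(g_E,s)=\big(y+ru(y),\ |y|^2\big).$$
In the suitably oriented plane spanned by $\bar\gamma$ and $\bar e$, this sends the polar coordinates $(\varrho,\phi)$ of the projection of $y$ to $(\sqrt{\varrho^2+r^2},\ \phi+\arctan(r/\varrho))$. The other components of $y$ are unchanged. The map is therefore injective, and $dg_E\,ds=2r\,dr\,dy$. Also $\varphi(g_E)=\varphi(y)e^{-r^2/2}$. Consequently $\int_0^\infty\Pr(v_s\in A\cap\Gamma)\,ds$ is at least the right side of (11). Summing over cells proves the polyhedral case.

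For a general norm, take polyhedral approximations. Their interpolators converge by Lemma 1. Their auxiliary minimizers also converge, because the feasible set does not depend on the norm and $v_s$ is unique. Since $v_s$ exists only if $s\le|g|^2$, dominated convergence preserves the inequality for bounded continuous nonnegative test functions. Both sides are finite measures, so it holds for Borel sets. ∎

### C.2 Proof of Theorem 2

Define $t_\pm$ by $D(t_\pm)=n\pm C_1n\epsilon$, taking $t_+=\infty$ if there is no finite solution. Let $I=[t_-,t_+]$. For a large absolute constant $C_1$, parts 1 and 2 of Theorem 4 give
$$\Pr(\hat t\notin I)\le\delta/2.$$
Our assumption on $n$ ensures $n/2\le D(t)\le2n$ on $I$. By (4), it also ensures $|p(t)|\ge\sqrt n/2$ there.

**Proof of (1).** Choose $t_-=t_0<\dots<t_J=t_+$ with $J\le2n$ and $D(t_{j+1})-D(t_j)\le1$. Let
$$\Delta_j=\big(|\Pi_{t_{j+1}}|^2-|\Pi_{t_j}|^2\big)^{1/2}.$$
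By Lemma 3(a), $|\nabla\Delta_j^2|=2|\Pi_{t_{j+1}}-\Pi_{t_j}|\le2\Delta_j$. So $\Delta_j$ is 1-Lipschitz in $g$, and $\mathbb E\Delta_j\le1$. For $t\in[t_j,t_{j+1}]$, the same lemma gives
$$|P(\Pi_t)-p(t)|\le\Delta_j+|P(\Pi_{t_j})-p(t_j)|+1.$$
By Gaussian concentration and a union bound, the event
$$\mathcal B=\Big\{\sup_{t\in I}|P(\Pi_t)-p(t)|>x\Big\}$$
has probability at most $Cne^{-cx^2}$.

Let $A$ be the set of $v\in\mathbb A$ with $f(v)\in I$ whose angle to $e$ differs from $\vartheta(f(v))$ by more than $\pi x/\sqrt n$. If $v_s\in A$, then (10) shows that $\mathcal B$ occurs and that $s\le|\Pi_{t_+}|^2$. Since $\mathbb E|\Pi_{t_+}|^4\le Cn^2$, Lemma 4 and Cauchy–Schwarz give
$$\Pr(\hat v\in A)\le\mathbb E\big[|\Pi_{t_+}|^2\mathbf 1_{\mathcal B}\big]\le Cn^{3/2}e^{-cx^2}.$$
This is at most $\delta/2$ for $x=C\sqrt{\log(n/\delta)}$. So with probability at least $1-\delta$, both $\hat t\in I$ and (1) hold.

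**Proof of (2).** It suffices to bound $|\vartheta(t)-\theta^*|$ for finite $t\in I$. Lemma 3(a) gives
$$|\vartheta(t)-\theta^*|\le\pi\sqrt{|D(t)-n|/n}\le C_2\sqrt\epsilon,$$
which is the first bound.

If $\cos\theta^*\le2C_2\sqrt\epsilon$, then $\epsilon\sec^2\theta^*$ is bounded below by a constant, and the second bound is trivial. Otherwise $\cos\vartheta(t)\ge\frac12\cos\theta^*$ on $I$, so $p_0(t)\ge\frac14\sqrt n\cos\theta^*\ge2$. As $D$ is monotone, we can integrate Lemma 3(c) to obtain
$$|\log(t/t^*)|\le\frac{32\,|D(t)-n|}{n\cos^2\theta^*}\le C\epsilon\sec^2\theta^*.$$
Lemma 3(b) and $|o|\le1+S$ now give the second bound. ∎

### C.3 Proof of Theorem 3

Write $w=(M-1+\alpha,\,1+\beta,\,z)$ and $u=(\alpha,\beta)$. Apply Lemma 2 with $m=2n$ and $q=(1,\alpha,\beta-1)$. Put
$$\gamma=\|Q-I\|_{op},\qquad q_0=(1,0,-1),\qquad\eta=q_0^\top(Q-I)q_0.$$
By uniqueness, $\hat w$ uses the shortest interpolating $z$. Its coordinates $u$ therefore minimize $\max\{F(u),G(u)\}$, where
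$$F(u)=3+\alpha^2+2\beta^2+q^\top(Q-I)q,\qquad G(u)=3\Big(1+\frac{\alpha+\beta}M\Big)^2.$$

**Solving the optimization.** Suppose $\gamma\le c$. Completing the square gives $F(u)=F(u_0)+(u-u_0)^\top H(u-u_0)$, with
$$H=\operatorname{diag}(1,2)+O(\gamma),\qquad u_0=O(\gamma),\qquad F(u_0)=3+\eta+O(\gamma^2).$$
Let $\mathbf 1=(1,1)$ and $k=\mathbf 1^\top H^{-1}\mathbf 1=\frac32+O(\gamma)$. On the line $\langle\mathbf 1,u_0-u\rangle=\tau$, the function $G$ is constant. On that line $F$ is minimized at $u_\tau=u_0-\tau H^{-1}\mathbf 1/k$, with value $F(u_0)+\tau^2/k$.

As $\tau$ increases from zero, $F(u_\tau)$ increases, while $G(u_\tau)$ decreases until it vanishes. Negative $\tau$ increases both functions. So the optimum is $u_\tau$ for the least $\tau\ge0$ with $G(u_\tau)\le F(u_\tau)$. This value solves
$$\Big(\frac1k-\frac3{M^2}\Big)\tau^2+\frac6M\Big(1+\frac{\langle\mathbf 1,u_0\rangle}M\Big)\tau=\Delta_+,\tag{12}$$
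where
$$\Delta=G(u_0)-F(u_0)=-\eta+O(\gamma/M+\gamma^2).$$
Hence $\tau\asymp\sqrt{\Delta_+}\wedge M\Delta_+$, and in particular $\tau^2=O(\gamma)$. Since $u_\tau=-\tau(\frac23,\frac13)+O(\gamma)$, we obtain
$$L(\hat w)=2|q|^2+O(\gamma)=4+\tfrac43\tau+O(\gamma).\tag{13}$$

**Probability estimates.** Lemma 2, Bernstein's inequality and polarization give $\Pr(\gamma>C_1\epsilon)\le\delta$ for $\epsilon\le c$. With (13), this proves $L(\hat w)\to4$ in probability, uniformly in $M$.

By Lemma 2, $\eta=8T/(1-2T)$, where $\frac12+T$ has the $\mathrm{Beta}(\frac n2,\frac{n+1}2)$ distribution. By Stirling's formula, the density of $T$ at $|x|\le\frac14$ is at least
$$c\sqrt n\,(1-4x^2)^{n/2}\ge c\sqrt n\,e^{-4nx^2}.$$
Integrating over $\pm[\epsilon/5,\epsilon/4]$ gives $\Pr(\pm\eta\ge\epsilon)\ge c\delta^{1/4}>2\delta$ for small $\delta$. Therefore each of the events
$$\{\eta\ge\epsilon,\ \gamma\le C_1\epsilon\},\qquad\{\eta\le-\epsilon,\ \gamma\le C_1\epsilon\}$$
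has probability greater than $\delta$.

Take $M$ large and $\epsilon$ small. On the first event, $\Delta\le0$, so $L(\hat w)\le4+C\epsilon$. On the second event, $\Delta\ge\epsilon/2$, so $L(\hat w)\ge4+c(\sqrt\epsilon\wedge M\epsilon)-C\epsilon$. An interval of probability at least $1-\delta$ must contain a value from each event. The terms $C\epsilon$ are absorbed by our choice of $M$ and $\epsilon$, which proves the bound on its length.

Finally, the central limit theorem gives $\sqrt n\,\eta\Rightarrow4N$, and $\gamma=O_P(n^{-1/2})$. If $M/n^{1/4}\to\infty$, the linear term in (12) is $o_P(n^{-1/2})$, so $\sqrt n\,\tau^2\Rightarrow6N_+$. Substituting into (13) gives $n^{1/4}(L(\hat w)-4)\Rightarrow\sqrt{32N_+/3}$. ∎
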